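# Identifiability of Contrastive Learning-Based Nonlinear ICA from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (nICA) seeks to undo an unknown nonlinear mixture of $D$ latent components. Lyu and Fu (2022) gave a finite-sample bound for nICA by generalized contrastive learning (GCL). Their bound decays as $N^{-1/4}$ and controls a cross-derivative rather than the components. Its prefactor is exponential in the range of the regression function, and that range typically grows linearly with $D$.

This work removes the exponential factor. Under quantitative regularity and variability conditions, we bound the mean squared error of the recovered components by a polynomial multiple of the excess risk. For well-specified parametric classes this gives the rate $\widetilde O(1/N)$. A single locally perturbed negative per observation then yields sample complexity polynomial in $D$, as does the conditional likelihood. The change of criterion is necessary: on an explicit well-specified model, the original GCL minimizer still fails with $e^{cD}$ samples. We also show that our dependence on the sample size and on an overlap parameter is optimal.

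## 1. Introduction

Independent component analysis recovers independent sources from a linear mixture (Comon, 1994). When the mixture is nonlinear, independence no longer determines the sources (Hyvärinen and Pajunen, 1999). Identifiability returns if the sources are independent given an observed auxiliary variable that modulates them in sufficiently many ways. GCL exploits this by training a classifier to tell observed pairs from pairs whose auxiliary variable has been redrawn independently (Hyvärinen et al., 2019).

Lyu and Fu (2022) began the finite-sample study of this method. Their bound contains the factor $e^{\alpha/2}$, where $\alpha$ bounds the regression function. The mean of the ideal regression function over observed pairs is the mutual information between the data and the auxiliary variable. If every component carries a fixed amount of this information, $\alpha$ is at least of order $D$, and the bound asks for exponentially many samples. This raises a question: *can contrastive learning identify $D$ nonlinearly mixed components from polynomially many samples?*

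There are two obstacles. First, independent negatives are so easy to reject in high dimension that an entangled encoder can have almost zero loss. Second, identifiability proofs differentiate an exact identity, whereas learning gives only an average error. Passing from one to the other by compactness or by uniform bounds gives no polynomial control in $D$.

### 1.1 Contributions

Our main result, Theorem 3.6, covers GCL and two related criteria, and improves the bound of Lyu and Fu in three ways.

- The factor $e^{\alpha}$ is replaced by the inverse of an overlap parameter $\beta$. For local negatives and for the conditional likelihood, the whole bound is polynomial in $D$ and in the regularity constants.
- The theorem bounds the error of the components themselves, with one global permutation and monotone scalar decoders.
- That error is linear in the excess risk. For parametric classes, the rate for the cross-derivative also improves, from $N^{-1/4}$ to $\widetilde O(N^{-1/2})$.

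Theorem 5.1 shows that no general polynomial bound holds for the original GCL criterion. Theorem 5.2 shows that the rate $1/(\beta N)$ cannot be improved.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, $J_f$ for a Jacobian, and $e_j$ for the $j$th basis vector. The letters $C,c$ denote positive absolute constants that may change between lines. We put $[a]=\min\{1,a^2\}$, so that $[a+b]\le2[a]+2[b]$.

## 2. Background

### 2.1 nICA and Model Identifiability

We observe $(x,u)$, where
$$x=g(s),\qquad \log p(s\mid u)=\sum_{i=1}^Dq_i(s_i,u).\tag{1}$$
Here $D\ge2$, the map $g$ is injective, and $u\in\mathcal U$ has a positive density $p(u)$ with respect to a known measure $\Lambda$. With primes denoting derivatives in $s_i$, let
$$w(s,u)=(q_1',\dots,q_D',q_1'',\dots,q_D'')\in\mathbb R^{2D}.$$
The variability assumption of Hyvärinen et al. (2019) asks that for each $s$ there be $u_0,\dots,u_{2D}$ such that the matrix $W(s)$ with columns $w(s,u_k)-w(s,u_0)$ is invertible.

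Fix a cube $\mathcal S=[-R,R]^D$ with $1\le R\le\infty$ and $\Pr(s\in\mathcal S)\ge1/2$. It may be the whole support, bounded or not. Let $\mu$ be the law of $s$ given $s\in\mathcal S$. We measure an encoder $y=h(x)$ by
$$\mathrm{Err}(h)=\min_\pi\ \inf_{\psi_1,\dots,\psi_D}\ \frac1D\sum_{i=1}^D\mathbb E_\mu\big(s_i-\psi_i(y_{\pi(i)})\big)^2,$$
where $\pi$ is a permutation and the $\psi_i$ are scalar functions.

### 2.2 GCL-Based nICA and Its Finite-Sample Bound

The regression functions form a class $\mathcal R$ and have the structure
$$r(x,u)=\phi_0(x)+\sum_{i=1}^D\phi_i(h_i(x),u).\tag{2}$$
Lyu and Fu take $\phi_0=0$. Allowing this term lets $r$ represent a marginal log-density that is not additive.

Put $f=h\circ g$ and $v=f^{-1}$. For $j\ne k$, define
$$\gamma_{jk}=\partial_j\partial_kv,\qquad \kappa_{jk}=(\gamma_{jk},\ \partial_jv\odot\partial_kv),$$
evaluated at $y=f(s)$. The main theorem of Lyu and Fu (2022) states that, with probability at least $1-\delta$, the empirical GCL minimizer satisfies
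$$\mathbb E\|\gamma_{jk}\|^2\le O\left(\frac{DC_t(1+e^\alpha)}{e^{\alpha/2}\sigma_*^2}\Big(\mathfrak R_N+\nu+\alpha\sqrt{\ln(1/\delta)/N}\Big)^{1/2}\right).\tag{3}$$
Here $\sigma_*$ is the least singular value of $W$, $\mathfrak R_N$ is a Rademacher complexity, $\nu$ is the approximation error, and $C_t$ bounds the fourth derivatives of the regression error.

Every linear $v$ has $\gamma_{jk}=0$. Thus (3) does not by itself certify that the components are separated.

## 3. Finite-Sample Analysis of nICA in High Dimension

We treat three criteria together. Each has a loss $\ell_r$, a target $r^\star$, and an *overlap measure* $\omega_s$. This measure records which pairs $(u,u')$ the criterion effectively compares at $s$.

**GCL.** Draw a uniform label $d=\pm1$, and redraw $u$ independently if $d=-1$. The loss is $\log(1+e^{-d\,r(x,u)})$, and $r^\star=\log(p(u\mid s)/p(u))$. With $o_s(u)=\min\{p(u\mid s),p(u)\}$, set
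$$\omega_s=\frac{o_s(u)\,o_s(u')}{\int o_s\,d\Lambda}\,\Lambda(du)\Lambda(du').$$

**Paired contrast.** Draw $u'\sim K(u,\cdot)$, where the kernel $K$ is chosen so that $\Lambda(du)K(u,du')$ is symmetric. The loss is $\log(1+e^{r(x,u')-r(x,u)})$, and $r^\star=\log p(u\mid s)$. Set
$$\omega_s=\min\{p(u\mid s),p(u'\mid s)\}\,\Lambda(du)K(u,du').$$
This is the loss of Ceylan and Gutmann (2018), applied to the auxiliary variable.

**Conditional likelihood.** The loss is $-r(x,u)+\log\int e^{r(x,u')}\Lambda(du')$, with the integral assumed finite, and $r^\star=\log p(u\mid s)$. Here $\omega_s$ is the law of two independent draws from $p(\cdot\mid s)$. For finite $\mathcal U$, this is the loss of Hyvärinen and Morioka (2016).

**Assumption 3.1 (Regularity).** There are constants $G,C_P,L\ge1$ such that the following hold.

1. Each $q_i(\cdot,u)$ is $C^3$ on $[-R,R]$, with its first three derivatives bounded by $G$.
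2. The law $\mu$ and every conditional law $\mu(\cdot\mid s_i)$ satisfy the Poincaré inequality $\mathrm{Var}(F)\le C_P\mathbb E\|\nabla F\|^2$ for Lipschitz $F$. The gradient is taken in the free coordinates.
3. For every encoder in $\mathcal R$, the map $f$ is a $C^2$ diffeomorphism of $\mathbb R^D$. Both $J_f$ and $J_v$ are bounded by $L$ and are $L$-Lipschitz.

These requirements go beyond those stated for (3). Items 1 and 3 quantify smoothness and invertibility. They justify evaluating the regression error at shifted points, a step also taken in the proof of (3). Item 2 prevents the data from splitting into distant clusters on which the components could be ordered differently. No smoothness is required of the $\phi_i$.

**Assumption 3.2 (Variability on the Overlap).** There are $\beta,\sigma\in(0,1]$ such that, for every $s\in\mathcal S$ and every unit $\xi\in\mathbb R^{2D}$,
$$\omega_s\big\{(u,u'):\ |\langle w(s,u)-w(s,u'),\xi\rangle|\ge\sigma\big\}\ge\beta.$$

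The three criteria differ sharply in the values of $\beta$ that they provide.

**Proposition 3.3.** *Let Assumption 3.1(1) hold and let $0<\lambda\le1\le B$. Each hypothesis below is imposed for all $s\in\mathcal S$.*

1. *(GCL.) Suppose that $\mathcal U$ is finite, each value has probability at least $p_{\min}$, $|r^\star|\le\alpha$, and $\sigma_{\min}(W(s))\ge\sigma_*$. Then Assumption 3.2 holds with*
$$\beta=p_{\min}e^{-\alpha},\qquad\sigma=\min\{1,\sigma_*/\sqrt{8D}\}.$$
2. *(Conditional likelihood.) If $\mathrm{Cov}(w(s,u)\mid s)\succeq\lambda I$, it holds with*
$$\beta=\lambda/(8DG^2),\qquad\sigma=\sqrt\lambda.$$
3. *(Local negatives.) Let $\mathcal U=\mathbb R^m$ with Lebesgue measure. Suppose that $J=\partial w/\partial u$ is bounded by $B$ and is $B$-Lipschitz in $u$, that $\|\nabla_u^2\log p(u\mid s)\|\le B$, and that $\mathbb E[JJ^\top\mid s]\succeq\lambda I$. For the paired contrast with $K(u,\cdot)=\mathcal N(u,\theta^2I)$ and $\theta=\lambda/(50B^3m)$, it holds with*
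$$\beta=\lambda/(8B^2),\qquad\sigma=\theta\sqrt\lambda/4.$$

The proof is in Appendix A. For finite $\mathcal U$, positive definiteness of the covariance in item 2 is exactly the classical variability assumption.

We next control the regression error. Put $\Delta_r=\ell_r-\ell_{r^\star}$, so that $\mathbb E\Delta_r$ is the excess risk. Fix $\bar r\in\mathcal R$ and $A\ge1$ with $\mathbb E\Delta_{\bar r}\le\nu$ and $\Delta_{\bar r}\le A$. If $r^\star\in\mathcal R$, we may take $\nu=0$ and $A=1$. For the two logistic losses, $|\bar r|\le\alpha$ allows $A=2\alpha+1$.

Let $\mathcal N$ be the least size of a subset $\{r_k\}\subset\mathcal R$ with the following property. For some function $F$ of one sample with $\mathbb EF\le\delta/N$, every $r\in\mathcal R$ satisfies $|\ell_r-\ell_{r_k}|\le F$ for some $k$. If the loss is Lipschitz in $n$ bounded parameters, with an integrable Lipschitz constant, then $\ln\mathcal N=\widetilde O(n)$. Define
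$$\varepsilon=\nu+\frac{\ln\mathcal N+A\ln(3/\delta)}N.\tag{4}$$
Finally, let
$$t_{u,u'}(s)=(r-r^\star)(g(s),u)-(r-r^\star)(g(s),u'),\qquad \mathcal E(r)=\mathbb E_\mu\int[t_{u,u'}(s)]\,d\omega_s.$$

**Lemma 3.4.** *Every $r$ satisfies $\mathcal E(r)\le C\,\mathbb E\Delta_r$. With probability at least $1-\delta$, every minimizer $\hat r\in\mathcal R$ of the empirical loss on $N$ i.i.d. samples satisfies $\mathcal E(\hat r)\le C\varepsilon$.*

The proof is in Appendix B.

The key step turns $\mathcal E$ into geometric information about the encoder. Set
$$\eta=\frac{10^{-5}\min\{1/D,\sigma\}}{GL^8},\qquad\Theta=\frac{\mathcal E(r)}{\beta\sigma^2\eta^4}.\tag{5}$$
Let $a,b:\mathcal S\to\mathbb R^D$ be $C^1$ maps supported on disjoint sets of coordinates, with $\|a\|,\|b\|,\|J_a\|,\|J_b\|\le\eta$. For $y=f(s)$, we call
$$s,\quad v(y+a),\quad v(y+b),\quad v(y+a+b)$$
the *corners* of the rectangle at $s$. Write them as $s$, $s+X$, $s+Y$ and $s+X+Y+Z$, and put $P(s)=\|X\odot Y\|$. For a perfect encoder, $X$ and $Y$ have disjoint supports and $P=0$.

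**Lemma 3.5.** *Under Assumptions 3.1 and 3.2, let $\mathcal F$ be the set of $s$ whose four corners lie in $\mathcal S$. Then $\mathbb E_\mu[1_{\mathcal F}P^2]\le C\eta^4\Theta$.*

The proof is in Appendix C. The bound has no truncation term, even though the step $\eta$ does not shrink with $N$.

**Theorem 3.6 (Main Result).** *Consider model (1) and any of the three criteria, under Assumptions 3.1 and 3.2. Let $\varepsilon$ be as in (4), and put $C_\star=C_P^3G^6L^{46}$. With probability at least $1-\delta$, every empirical minimizer $\hat r$, with encoder $\hat h$, has the following properties.*

*(a) The components are recovered with error*
$$\mathrm{Err}(\hat h)\le C\,C_\star\,\frac{D(D+\sigma^{-1})^4}{\sigma^2}\cdot\frac\varepsilon\beta.\tag{6}$$
*The bound is attained by monotone decoders whose slopes have magnitude in $[1/L,2L]$.*

*(b) Suppose also that all fourth-order partial derivatives of $\hat r-r^\star$ in $y$ are bounded by $C_t$ on $f(\mathcal S)$. Let $\mathcal S^\circ$ consist of the points of $\mathcal S$ at distance at least $2L(\varepsilon/\beta)^{1/8}C_t^{-1/4}$ from its boundary. Then, for all $j\ne k$,*
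$$\mathbb E_\mu\big[1_{\mathcal S^\circ}\|\kappa_{jk}\|^2\big]\le\frac{C\,C_t}{\sigma^2}\sqrt{\frac\varepsilon\beta}+C\,C_\star\frac{(D+\sigma^{-1})^4}{\sigma^2}\cdot\frac\varepsilon\beta.\tag{7}$$

*Both statements also hold deterministically for every $r\in\mathcal R$, with $\varepsilon$ any upper bound on its excess risk.*

To compare with (3), take GCL and use Proposition 3.3(1) with $\sigma_*^2\le8D$. The leading term of (7) becomes
$$O\big(DC_te^{\alpha/2}\sigma_*^{-2}\sqrt{\varepsilon/p_{\min}}\big).$$
This has the form of (3), with the probabilities of the auxiliary values made explicit. One may insert either the Rademacher bound used in (3) or the faster bound (4).

The exponential factor disappears for the other two criteria. For example, take local negatives with $m=O(D)$ and fixed regularity constants. Then (6) reads
$$\mathrm{Err}(\hat h)=O\left(D^7\Big(\nu+\frac{\ln\mathcal N+A\ln(3/\delta)}N\Big)\right).\tag{8}$$
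Thus a polynomial sample size and an inverse-polynomial approximation error suffice for classes of polynomial complexity.

**Proof Sketch.** First, Lemma 3.5 shows that each row of $J_v$ is usually close to a coordinate axis. The Poincaré inequality makes this axis the same at most points, which fixes the permutation. Second, rectangles adapted to $f$ show that each output barely changes when its matched component is held fixed. Third, smoothing and the conditional Poincaré inequality turn this local statement into a global one. Finally, we make the resulting scalar maps monotone. Appendix D gives the full proof. ∎

## 4. Related Works

The closest work is Lyu and Fu (2022), from which we take the idea of applying finite differences to the cross-derivative identity of Hyvärinen et al. (2019). Their step size balances noise against truncation error, which produces the square root in (3). Lemma 3.5 instead uses an exact identity whose error is proportional to the unknown and can be absorbed.

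Jiang (2026) states a $1/N$ excess-risk rate and a sample complexity linear in $D$ for a correlation-based error, with problem-dependent constants suppressed. That work measures diversity by the least Kullback–Leibler divergence between conditional source laws. Such separation alone does not identify model (1). If $u$ depends only on $s_1$ and $s_2,s_3$ are standard Gaussian, the latter two can be rotated freely. Lee et al. (2026) give finite-sample guarantees under linear mixing, and Buchholz and Schölkopf (2024) study robustness for mixing close to a local isometry.

Nielsen et al. (2025, 2026) show that classifiers close in distribution can have dissimilar representations, and that closeness of logits restores linear similarity. Rhodes et al. (2020) describe the harm done by easy negatives in density-ratio estimation. Lee et al. (2023) prove an exponential asymptotic error bound for noise-contrastive estimation with Gaussian noise. Theorem 5.1 is a non-asymptotic counterpart for latent component recovery.

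Several of our tools are standard. Ranking losses for conditional models were analyzed by Ma and Collins (2018). Assumption 3.2 is a small-ball condition in the sense of Mendelson (2015). Lemma 3.4 follows the classical exponential-moment argument for likelihoods (Barron and Cover, 1991; Zhang, 2006). Koehler et al. (2023) use Poincaré inequalities to analyze another local criterion, score matching.

## 5. Analytical Validation

We examine the sharpness of Theorem 3.6 on two explicit models. Both use the logistic density $\varphi(z)=e^{-z}/(1+e^{-z})^2$.

### 5.1 Independent versus Local Negatives

**Data Generation.** Let $D$ be even, and group the indices into pairs $\{i,i'\}$. All $s_i$ and $n_i$ are independent with density $\varphi$. For a constant $\rho\ge1$, we observe
$$x_i=s_i+\rho(s_i+s_{i'}),\qquad u_i=s_i+n_i.$$

**Function Class.** The encoders are $h(x)=Hx$, where the singular values of $H$ lie in $[1/(2\rho+1),1]$. We take $\phi_0=0$ and, for $a\in[-1,1]^4$,
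$$\phi_i(y,u)=a_1\log\varphi(u_i-y)+a_2\log\varphi(y)+a_3\,y\tanh u_i+a_4\log(\varphi*\varphi)(u_i).$$
The class contains the true demixing matrix. With that matrix, $a=(1,0,0,-1)$ gives the GCL target and $a=(1,0,0,0)$ gives the paired target. Hence $\nu=0$ for both criteria.

**Theorem 5.1.** *There are absolute constants $\rho,c,C$ such that the following hold for every even $D\ge C$.*

1. *With local negatives, $\mathrm{Err}(\hat h)\le CD^9\ln(3DN/\delta)/N$ with probability at least $1-\delta$.*
2. *If $D^3\le N\le e^{cD}$, then with probability at least $1-C/D$, every empirical GCL minimizer has $\mathrm{Err}(\hat h)\ge c$.*

The proof is in Appendix E. The failing encoders are linear, so they have $\gamma_{jk}=0$.

### 5.2 Missing Auxiliary Data

**Data Generation.** Let $s\sim\mathcal N(0,I_2)$ and $\mathcal S=[-2,2]^2$, and let $g$ be a rotation. With probability $b\in(0,1)$, independently of $s$, we observe $u=s+n$ with logistic noise as above. Otherwise $u$ is a symbol $\perp$.

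**Theorem 5.2.** *These models satisfy Assumptions 3.1(1–2) and 3.2 for a paired contrast, with absolute constants $G,C_P,\sigma$ and with $\beta=cb$. For every $N$, there are two rotations with the following property. Any estimator whose output satisfies Assumption 3.1(3) has, under one of them,*
$$\Pr\Big(\mathrm{Err}(\hat h)\ge c_L\min\{1,1/(bN)\}\Big)\ge\tfrac14,$$
*where $c_L>0$ depends only on $L$.*

The proof is in Appendix F. For the class consisting of the two targets, (6) gives the matching upper bound $C\ln(3/\delta)/(bN)$. The vectors $w(s,u)$ do not depend on $b$, so $\sigma_*$ cannot substitute for $\beta$.

## 6. Conclusion

Contrastive nICA can recover the latent components from polynomially many samples, at a rate linear in the excess risk. The original GCL criterion can require exponentially many samples, and one local negative per observation removes this cost under the stated conditions. We do not claim that the powers of $D$ and $L$ are optimal. Our results are statistical, and the cost of minimizing the empirical loss remains open.

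## A. Proof of Proposition 3.3

Fix $s$ and a unit vector $\xi$, and put $F(u)=\langle w(s,u),\xi\rangle$.

**Item 1.** Take $\Lambda$ to be counting measure. Since $\|W^\top\xi\|\ge\sigma_*$, some $k$ has $|F(u_k)-F(u_0)|\ge\sigma_*/\sqrt{2D}\ge2\sigma$. For each $u'$, one of $F(u_0),F(u_k)$ therefore differs from $F(u')$ by at least $\sigma$. At both $u_0$ and $u_k$ we have $o_s\ge p_{\min}e^{-\alpha}$. Summing over $u'$ with the probability weights $o_s(u')/\sum o_s$ gives the claim.

**Item 2.** Under $\omega_s$, the variable $(F(u)-F(u'))^2$ has mean at least $2\lambda$ and is at most $8DG^2$. It is therefore at least $\lambda$ with probability at least $\lambda/(8DG^2)$.

**Item 3.** In the same way, $\|J^\top\xi\|^2\ge\lambda/2$ with probability at least $\lambda/(2B^2)$ given $s$. Fix such a $u$, and write $u'=u+\theta z$ with $z$ standard Gaussian.

We have $|\xi^\top Jz|\ge\frac12\sqrt{\lambda/2}$ with probability at least $0.6$, and $\|z\|^2\le10m$ with probability at least $0.9$. When both hold, Taylor's formula gives
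$$|F(u')-F(u)|\ge\tfrac\theta2\sqrt{\lambda/2}-5B\theta^2m\ge\theta\sqrt\lambda/4.$$
So the required event has mass at least $\lambda/(4B^2)$ under $p(u\mid s)\,du\,K(u,du')$.

It remains to pass to $\omega_s$. Write $p=p(\cdot\mid s)$. The Hessian bound gives
$$\mathrm{KL}(p\,\|\,p(\cdot+a))+\mathrm{KL}(p\,\|\,p(\cdot-a))\le B\|a\|^2.\tag{9}$$
By Pinsker's inequality, $\int(p(u)-p(u+a))_+\,du\le\sqrt B\|a\|$. Replacing $p(u)$ by $\min\{p(u),p(u')\}$ thus removes mass at most $\theta\sqrt{Bm}\le\lambda/(8B^2)$. ∎

## B. Proof of Lemma 3.4

Put $\mathcal H(r)=\mathbb E\min\{1,\Delta_r^2\}$.

### B.1 Bounding $\mathcal E$ by $\mathcal H$

For GCL, $r-r^\star$ is the difference of the values of $\Delta_r$ at $d=-1$ and $d=1$. Given $s$, these two values have weights $p(u)/2$ and $p(u\mid s)/2$. Hence $\mathbb E_s\int o_s\,[r-r^\star]\,d\Lambda\le4\mathcal H$. Moreover, $\int[t]\,d\omega_s\le4\int o_s\,[r-r^\star]\,d\Lambda$.

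For the paired contrast, $t=\Delta_r(x,u',u)-\Delta_r(x,u,u')$. The measure $\omega_s$ is symmetric and is dominated by the law of $(u,u')$ given $s$. Hence $\mathbb E_s\int[t]\,d\omega_s\le4\mathcal H$. For the conditional likelihood, $t=\Delta_r(x,u')-\Delta_r(x,u)$ gives the same bound.

Conditioning on $\mathcal S$ costs at most a factor $2$. In all cases, $\mathcal E\le32\mathcal H$.

### B.2 Bounding $\mathcal H$

Each loss is a negative conditional log-likelihood, and $r^\star$ gives the true conditional law. For the paired contrast, the label is the position of the observed value in the randomly ordered pair. Therefore $\mathbb Ee^{-\Delta_r}\le1$.

Since $(1-e^{-z/2})^2\ge[z]/7$, expanding the square gives
$$\mathbb Ee^{-\Delta_r/2}\le1-\mathcal H(r)/14.\tag{10}$$
Jensen's inequality yields $\mathcal H(r)\le7\,\mathbb E\Delta_r$, which proves the first claim.

Let $\mathbb E_N$ denote the empirical mean. By (10), Markov's inequality and a union bound, with probability at least $1-\delta/3$,
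$$\mathcal H(r_k)\le7\,\mathbb E_N\Delta_{r_k}+14\ln(3\mathcal N/\delta)/N\quad\text{for all }k.$$
For $z\le A$ we have
$$e^{z/A}-1-z/A\le\min\{z^2,|z|\}/A\le3(e^{-z}-1+z)/A.$$
Thus $\mathbb Ee^{\Delta_{\bar r}/A}\le1+4\nu/A$. So $\mathbb E_N\Delta_{\bar r}\le4\nu+A\ln(3/\delta)/N$ with probability at least $1-\delta/3$. Also $\mathbb E_NF\le3/N$ with probability at least $1-\delta/3$.

On these three events, let $r_k$ approximate $\hat r$. Minimality gives $\mathbb E_N\Delta_{r_k}\le\mathbb E_N\Delta_{\bar r}+3/N$. Since $z\mapsto[z]$ is $2$-Lipschitz, $\mathcal H(\hat r)\le\mathcal H(r_k)+2\delta/N\le C\varepsilon$. ∎

## C. Proof of Lemma 3.5

### C.1 Changes of Variables

The *depth* of $s$ is $R-\|s\|_\infty$. When $R=\infty$, we read $1/R$ as $0$. We use two kinds of maps on $\mathcal S$.

The first is $T(s)=v(f(s)+m(s))$, where $\|m\|,\|J_m\|\le2\eta$. It moves points by at most $2L\eta$. Moreover,
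$$J_T-I=\big(J_v(f+m)-J_v(f)\big)J_f+J_v(f+m)J_m,$$
so
$$\|J_T-I\|\le4L^2\eta\le1/(2D).\tag{11}$$

The second is $\Gamma_\lambda(s)=(1-\lambda(s)/R)s$, where $0\le\lambda\le2L\eta$ and $\lambda$ is $1/(4\sqrt D)$-Lipschitz. It moves $s$ by at most $\lambda(s)\sqrt D$, to a point of depth at least $\lambda(s)$. Almost everywhere, its Jacobian determinant is
$$(1-\lambda/R)^{D-1}\big(1-\lambda/R-\langle s,\nabla\lambda\rangle/R\big)\ge1/4.$$

A map $T$ of either kind differs from the identity by a $\frac12$-Lipschitz map, so it is injective. It has determinant at least $1/4$ and satisfies $\|T(s)-s\|_1\le2L\eta D\le1/G$.

If $T(s)\in\mathcal S$, it follows that $p(s,u)$ and $p(T(s),u)$ differ by a factor of at most $e$, for every $u$. The three definitions of $\omega_s$ then give $p(s)\omega_s\le e^3p(T(s))\omega_{T(s)}$. Changing variables, we obtain for all $\Psi\ge0$
$$\begin{aligned}\mathbb E_\mu\big[1_{T(s)\in\mathcal S}\,\Psi(T(s))\big]&\le4e\,\mathbb E_\mu\Psi,\\ \mathbb E_\mu\Big[1_{T(s)\in\mathcal S}\int[t_{u,u'}(T(s))]\,d\omega_s\Big]&\le4e^3\,\mathcal E.\end{aligned}\tag{12}$$

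### C.2 The Rectangle Identity

Assumption 3.1(3) gives $\|X\|,\|Y\|\le L\eta$ and $\|Z\|\le L\eta^2$. Put $\xi=(Z,X\odot Y)$, so that $\|\xi\|\le1$.

Fix $(u,u')$ and let $Q_i=q_i(\cdot,u)-q_i(\cdot,u')$ on $[-R,R]$. Extend $Q_i$ to $\mathbb R$ by its quadratic Taylor polynomials at the endpoints. Then $Q_i'$ and $Q_i''$ are $2G$-Lipschitz.

For $s\in\mathcal F$, let
$$\square t=t(s+X+Y+Z)-t(s+X)-t(s+Y)+t(s).$$
The learned part of $t$ is a sum of functions of single coordinates of $y$. It cancels in $\square t$ because $a$ and $b$ have disjoint supports. The remaining part is $-\sum_iQ_i(s_i)$ plus a constant. Therefore
$$-\square t=\sum_iZ_i\int_0^1Q_i'(s_i+X_i+Y_i+\theta Z_i)\,d\theta+\sum_iX_iY_i\int_0^1\!\!\int_0^1Q_i''(s_i+\theta X_i+\theta'Y_i)\,d\theta\,d\theta'.$$
The offsets $X+Y+\theta Z$ and $\theta X+\theta'Y$ have norm at most $2L\eta$. By the Cauchy–Schwarz inequality,
$$\big|\square t+\langle w(s,u)-w(s,u'),\xi\rangle\big|\le8GL\eta\|\xi\|\le\sigma\|\xi\|/2.$$

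The vector $\xi$ does not depend on $(u,u')$. Assumption 3.2 thus gives $|\square t|\ge\sigma\|\xi\|/2$ on a set of $\omega_s$-measure at least $\beta$. Hence
$$\tfrac14\beta\sigma^2P(s)^2\le\int[\square t]\,d\omega_s\le4\sum_{\text{corners }s'}\int[t(s')]\,d\omega_s.$$
Each corner is the image of $s$ under a map of the first kind. Integrating over $\mathcal F$ and applying (12) proves the lemma. ∎

## D. Proof of Theorem 3.6

Fix $r\in\mathcal R$. By Lemma 3.4, it suffices to prove both statements whenever $\mathcal E(r)\le C\varepsilon$.

### D.1 Finding the Permutation

Let $n_i(s)$ be the $i$th row of $J_v(f(s))$. It is $L^2$-Lipschitz, and $\|\sum_i\theta_in_i\|\ge\|\theta\|/L$ for all $\theta\in\mathbb R^D$. For $\mathsf e\in\{\pm e_1,\dots,\pm e_D\}$, let $d_{i\mathsf e}(s)$ be the distance from $n_i(s)$ to the ray $\mathbb R_+\mathsf e$. Define
$$A_{i\mathsf e}=\{d_{i\mathsf e}<1/(2L)\},\qquad M_i=\{\min_{\mathsf e}d_{i\mathsf e}\ge1/(4L)\}.$$

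On $A_{i\mathsf e}$ we have $\langle n_i,\mathsf e\rangle\ge\sqrt3/(2L)$, and the other entries of $n_i$ have total norm below $1/(2L)$. For fixed $i$, these sets are therefore disjoint. For $i\ne k$, the sets $A_{i,\pm e_j}$ and $A_{k,\pm e_j}$ are also disjoint, whatever the signs. Otherwise a unit combination of $n_i$ and $n_k$ that cancels entry $j$ would have norm below $1/L$.

We first bound $\mu(M_i)$. Put $\hat n_{ij}(s)=(v_i(f(s)+\eta e_j)-s_i)/\eta$ and $\tilde s=\Gamma_{2L\eta}(s)$. Then
$$\|\hat n_i(\tilde s)-n_i(s)\|\le3L^3\eta\sqrt D\le1/(8L).$$
For $s\in M_i$, the vector $\hat n_i(\tilde s)$ is thus at distance at least $1/(8L)$ from every axis. Consequently,
$$\sum_j\hat n_{ij}(\tilde s)^2\sum_{k\ne j}\hat n_{ik}(\tilde s)^2\ge(8L)^{-4}.$$
The rectangle with $a=\eta e_j$ and $b=\eta e_k$ has $P^2=\eta^4\sum_i\hat n_{ij}^2\hat n_{ik}^2$, and its corners at $\tilde s$ lie in $\mathcal S$. Summing Lemma 3.5 over $j\ne k$ and using (12), we get
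$$\sum_i\mu(M_i)\le CL^4D^2\Theta.\tag{13}$$

Next, let $\chi$ equal $1$ on $[0,\frac14]$, vanish on $[\frac12,\infty)$, and be linear in between. Fix $i$ and put $\chi_{\mathsf e}=\chi(Ld_{i\mathsf e})$. These functions are $4L^3$-Lipschitz, and at most one is nonzero at each point. Off $M_i$, one of them equals $1$ and all are locally constant. Thus $\sum_{\mathsf e}\|\nabla\chi_{\mathsf e}\|^2\le16L^61_{M_i}$ almost everywhere.

Since $\sum_{\mathsf e}\mathbb E_\mu\chi_{\mathsf e}\le1$, the Poincaré inequality gives
$$\max_{\mathsf e}\mu(A_{i\mathsf e})\ge\sum_{\mathsf e}(\mathbb E_\mu\chi_{\mathsf e})^2=\sum_{\mathsf e}\big(\mathbb E_\mu\chi_{\mathsf e}^2-\mathrm{Var}_\mu\chi_{\mathsf e}\big)\ge1-17C_PL^6\mu(M_i).$$
If the right side exceeds $1/2$, assign to $i$ a maximizing signed axis. By disjointness, different indices receive different axes. Assign the unused axes to the remaining indices arbitrarily.

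After permuting the outputs and changing their signs, we may assume that $i$ receives $e_i$. Write $A_i=A_{ie_i}$. In both cases $\mu(A_i^c)\le34C_PL^6\mu(M_i)$, so (13) yields
$$\frac1D\sum_i\mu(A_i^c)\le CC_PL^{10}D\Theta.\tag{14}$$

### D.2 Bounding Increments with One Component Fixed

Fix $i$ and put $\tau=\eta/(10L\sqrt D)$. Given $z_k\in[-\tau,\tau]$ for $k\ne i$, define
$$\zeta_i=0,\qquad\zeta_k(s)=z_k-4\tau s_k/R,\qquad m(s)=f(s+\zeta(s))-f(s).$$
Then $\|\zeta\|\le\eta/(2L)$ and $\|m\|,\|J_m\|\le\eta$. We claim that
$$\mathbb E_\mu[1_{A_i}m_i^2]\le CL^4\eta^2\Theta.\tag{15}$$

We treat $A_i\cap\{s_i\le0\}$ using the rectangle $a=\eta e_i$, $b=m-m_ie_i$. The part with $s_i>0$ is symmetric, using $a=-\eta e_i$.

Consider a base point within $2L\eta\sqrt D$ of $A_i$. On the ball of radius $\eta$ around its image $y$,
$$\partial_iv_i\ge\sqrt3/(2L)-3L^3\eta\sqrt D\ge1/(2L).$$
Hence $X_i\ge\eta/(2L)$. Also, $Y-\zeta=v(y+b)-v(y+m)$, and the two arguments differ by $m_ie_i$. Since $\zeta_i=0$, this gives $|Y_i|\ge|m_i|/(2L)$. At all such base points, therefore,
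$$|m_i|\le4L^2P/\eta,\qquad\|Y-\zeta\|\le4L^3P/\eta.\tag{16}$$

If $R=\infty$, Lemma 3.5 now proves (15). Otherwise some corners may leave $\mathcal S$, and we move the base point inward by an amount proportional to $P$.

By (11), $P$ is $8L^3\eta^2$-Lipschitz. Define
$$\lambda(s)=\min\{2L\eta,\ 32L^4P(s)/\tau\},\qquad\tilde s=\Gamma_\lambda(s).$$
The Lipschitz constant of $\lambda$ is at most $2560L^8\eta\sqrt D\le1/(4\sqrt D)$, as Section C.1 requires. The same inequality gives
$$|P(\tilde s)-P(s)|\le8L^3\eta^2\sqrt D\,\lambda(s)\le P(s)/4.\tag{17}$$

We check that $\tilde s\in\mathcal F$ whenever $s\in A_i$ and $s_i\le0$. The point $\tilde s$ has depth at least $\lambda=\lambda(s)$, and its corners are within $2L\eta$ of it. So we may assume $\lambda=32L^4P(s)/\tau<2L\eta$. Evaluate $X,Y,Z,\zeta$ at $\tilde s$. By (16) and (17),
$$\|Y-\zeta\|\le8L^3P(s)/\eta\le\min\{\tau/2,\lambda\},\qquad\|Z\|\le L\eta^2\le\tau/2.$$
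Only a coordinate $k$ with $|\tilde s_k|\ge R/2$ can leave $[-R,R]$. For such a coordinate there are two cases.

- If $k\ne i$, then $\zeta_k$ points inward and $|\zeta_k|\ge\tau$. So neither $Y_k$ nor $Y_k+Z_k$ points outward, and $|Y_k|\ge\tau/2$. Hence $|X_k|\le2P(\tilde s)/\tau\le\lambda$.
- If $k=i$, then $\tilde s_i<0$ and $X_i\ge\eta/(2L)\ge\tau$. So $X_i$ and $X_i+Z_i$ point inward, while $|Y_i|\le\lambda$.

In both cases no corner moves outward by more than $\lambda$. Thus $\tilde s\in\mathcal F$. By (17), (12) and Lemma 3.5,
$$\mathbb E_\mu[1_{A_i\cap\{s_i\le0\}}P^2]\le2\,\mathbb E_\mu\big[(1_{\mathcal F}P^2)(\tilde s)\big]\le C\eta^4\Theta.$$
Together with (16), this proves (15).

### D.3 From Increments to Conditional Variances

Draw the $z_k$ independently from the density $\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$. Their scores are orthogonal, each with second moment $\pi^2/\tau^2$. Put $\bar f(s)=\mathbb E_zf_i(s+\zeta(s))$.

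For $k\ne i$, we have $\partial_k\bar f=(1-4\tau/R)\,\mathbb E_z[\partial m_i/\partial z_k]$. Integration by parts in $z_k$ and Bessel's inequality give
$$\sum_{k\ne i}(\partial_k\bar f)^2\le\frac{\pi^2}{\tau^2}\mathbb E_zm_i^2.$$
The left side is also at most $L^2$, and $(\bar f-f_i)^2\le\mathbb E_zm_i^2\le\eta^2$.

We use (15) on $A_i$ and these uniform bounds on its complement. The conditional Poincaré inequality gives
$$\begin{aligned}V_i:=\mathbb E_\mu\mathrm{Var}_\mu(f_i\mid s_i)&\le2C_P\,\mathbb E_\mu\sum_{k\ne i}(\partial_k\bar f)^2+2\,\mathbb E_\mu(\bar f-f_i)^2\\&\le CC_P\big(L^6D\Theta+L^2\mu(A_i^c)\big).\end{aligned}\tag{18}$$

### D.4 Constructing the Decoders

Differentiating $v_i(f(s))=s_i$ gives $\sum_k\partial_kv_i\,\partial_if_k=1$. On $A_i$, the terms with $k\ne i$ sum to less than $1/2$ in absolute value. Hence $\partial_if_i\in I:=[1/(2L),L]$ on $A_i$.

Let $F_0(z)=\mathbb E_\mu[f_i\mid s_i=z]$. Since $|\partial_i\log p(s)|\le G$ on $\mathcal S$, we may differentiate under the integral:
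$$F_0'(s_i)=\mathbb E_\mu[\partial_if_i\mid s_i]+\mathrm{Cov}_\mu(f_i,\partial_i\log p\mid s_i).$$
It follows that
$$\mathrm{dist}(F_0'(s_i),I)\le2L\,\mu(A_i^c\mid s_i)+G\,\mathrm{Var}_\mu(f_i\mid s_i)^{1/2}.$$
The conditional variance is at most $C_PL^2$, so $F_0$ is Lipschitz.

Let $F_1'$ be the projection of $F_0'$ onto $I$. Choose its antiderivative so that $\mathbb E_\mu(F_0-F_1)(s_i)=0$, and extend it to $\mathbb R$ with slope $1$. The Poincaré inequality for $\mu$ gives
$$\mathbb E_\mu(F_0-F_1)(s_i)^2\le C_P\big(8L^2\mu(A_i^c)+2G^2V_i\big).$$
The decoder $\psi_i=F_1^{-1}$ has slopes in $[1/L,2L]$. Therefore
$$\mathbb E_\mu(s_i-\psi_i(y_i))^2\le4L^2\,\mathbb E_\mu(f_i-F_1(s_i))^2\le CC_PL^2\big(G^2V_i+L^2\mu(A_i^c)\big).$$
Averaging over $i$ and using (14) and (18), we get $\mathrm{Err}(h)\le CC_P^3G^2L^{14}D\Theta$. Substituting (5) proves (a).

### D.5 Bounding the Cross-Derivatives

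Now let $\tau=\min\{\eta,(\varepsilon/\beta)^{1/8}C_t^{-1/4}\}$. For $s\in\mathcal S^\circ$, the ball of radius $2\tau$ around $y=f(s)$ lies in $f(\mathcal S)$. Put
$$S=\sum_{\iota,\iota'=\pm1}\iota\iota'\ t_{u,u'}\big(v(y+\iota\tau e_j+\iota'\tau e_k)\big).$$
By (2), $\partial_j\partial_k(t\circ v)=-\langle w(s,u)-w(s,u'),\kappa_{jk}\rangle$. The fourth derivatives of $t\circ v$ are bounded by $2C_t$. Taylor's formula therefore gives
$$\big|S+4\tau^2\langle w(s,u)-w(s,u'),\kappa_{jk}\rangle\big|\le6C_t\tau^4.$$
Since $\|\kappa_{jk}\|\le2L^2$, we have $4\tau^2\sigma\|\kappa_{jk}\|\le1$. Assumption 3.2 then yields
$$\beta\big(4\tau^2\sigma\|\kappa_{jk}\|-6C_t\tau^4\big)_+^2\le\int[S]\,d\omega_s.$$
By (12), the integral of the right side over $\mathcal S^\circ$ is at most $C\mathcal E$. Hence
$$\mathbb E_\mu\big[1_{\mathcal S^\circ}\|\kappa_{jk}\|^2\big]\le\frac C{\sigma^2}\Big(\frac\varepsilon{\beta\tau^4}+C_t^2\tau^4\Big).$$
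The choice of $\tau$ proves (b). ∎

## E. Proof of Theorem 5.1

Write $x=Ms$. The matrix $M$ is symmetric with eigenvalues $1$ and $2\rho+1$, and it fixes $e_i-e_{i'}$.

### E.1 Local Negatives

Take $R=\infty$. The first derivative of $\log\varphi$ is $-\tanh(z/2)$. Its next three derivatives are $-2\varphi$, $-2\varphi'$ and $-2\varphi''$, each bounded by $1/2$.

A one-dimensional log-concave law satisfies a Poincaré inequality (Bobkov, 1999), and products preserve the constant. Thus Assumption 3.1 holds with $G=2$, $L=2\rho+1$ and an absolute $C_P$.

Up to a permutation of rows, $J=\partial w/\partial u$ is block diagonal with blocks $(2\varphi(n_i),-2\varphi'(n_i))^\top$. Since $\varphi$ is even and $\varphi'$ is odd, $\mathbb E[JJ^\top\mid s]$ is diagonal, and its entries are positive absolute constants. Proposition 3.3(3) applies with $B=1$, giving $\beta\ge c$ and $\sigma\ge c/D$.

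The class has $D^2+4$ bounded parameters. The Lipschitz constant of the loss in these parameters has mean polynomial in $D$. Hence $\ln\mathcal N\le CD^2\ln(3DN/\delta)$, and (8) proves item 1.

### E.2 Independent Negatives

We first exhibit a regression function with large margins. Put
$$m_0=\mathbb E[s_1\tanh(s_1+n_1)],\qquad m_1=\mathbb E|s_1|=2\ln2.$$
Then $0<m_0\le m_1$, because $z\mapsto\mathbb E\tanh(z+n_1)$ is odd and strictly increasing. Let $r_0\in\mathcal R$ have $H=I$ and $a=(0,m_0/(3m_1),1,0)$. We have
$$-|z|-m_1\le\log\varphi(z)\le-|z|,\qquad(\rho+1)m_1\le\mathbb E|x_i|\le(2\rho+1)m_1.$$
The mean of $x_i\tanh u_i$ is $(\rho+1)m_0$ on positive samples and $0$ on negative samples. For either label, it follows that
$$\mathbb E[d\,r_0\mid d]\ge D(\rho+1)m_0/3.$$

Given $d$, the margin $d\,r_0$ is a sum of $D/2$ i.i.d. variables with finite exponential moments near zero. Chernoff's bound gives $\Pr(d\,r_0\le D\rho m_0/4)\le e^{-2cD}$ for some $c=c(\rho)>0$. If $N\le e^{cD}$, all training margins of $r_0$ therefore exceed $D\rho m_0/4$, except with probability $e^{-cD}$.

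On this event, let $\hat r$ be any empirical minimizer, with matrix $H$. Its empirical loss is at most that of $r_0$. The logistic loss is convex and strictly decreasing, so Jensen's inequality gives
$$\mathbb E_N[d\,\hat r]\ge D\rho m_0/4.\tag{19}$$

We now show that such margins force entanglement. Since $N\ge D^3$,
$$\mathbb E\big\|\mathbb E_N[ss^\top]-(\pi^2/3)I\big\|_F^2\le CD^2/N\le C/D.$$
By Markov's and Chebyshev's inequalities, with probability at least $1-C/D$ we have both $\|\mathbb E_N[ss^\top]\|\le5$ and $\mathbb E_N\|u\|_1\le4D$.

Every function in the class satisfies $|\phi_i(y,u)|\le C_1(1+|y|+|u_i|)$, with $C_1$ independent of $\rho$. Thus (19) implies
$$D\rho m_0/4\le C_1\big(5D+\sqrt{5D}\,\|HM\|_F\big).$$
For all sufficiently large $\rho$, this gives $\|HM\|_F^2\ge2c_1\rho^2D$, with $c_1>0$ independent of $\rho$. Fix such a $\rho$ with $c_1\rho^2\ge16$. Every row of $HM$ has norm at most $3\rho$, so at least $c_1D/9$ rows have squared norm at least $16$.

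Let $\mathsf n$ be one of these rows, and let $i$ be any index. Since $\|HM(e_i-e_{i'})\|\le\sqrt2$, we have
$$\mathsf n_i^2\le2\mathsf n_{i'}^2+4\le2(\|\mathsf n\|^2-\mathsf n_i^2)+4.$$
Hence $\mathsf n_i^2\le\frac34\|\mathsf n\|^2$. The projection $\xi$ of $e_i$ onto $\mathsf n^\perp$ therefore satisfies $\xi_i=\|\xi\|^2\ge1/4$.

For smooth compactly supported $\psi$, integration by parts gives
$$\mathbb E\Big[\big(s_i-\psi(\mathsf n^\top s)\big)\sum_k\xi_k\tanh(s_k/2)\Big]=\xi_i.$$
The sum has second moment at most $\|\xi\|^2$. By the Cauchy–Schwarz inequality, $\mathbb E(s_i-\psi(\mathsf n^\top s))^2\ge1/4$. This extends to all $\psi$ by density in $L^2$.

Each of these outputs thus has error at least $1/4$ for whichever component it is matched to. Hence $\mathrm{Err}(\hat h)\ge c_1/36$. ∎

## F. Proof of Theorem 5.2

Assumption 3.1(1–2) holds with $G=3$ and an absolute $C_P$, since $\mu$ is a product of fixed log-concave laws. Let $\Lambda$ be Lebesgue measure plus an atom at $\perp$. Let $K$ fix $\perp$ and otherwise act as in Section E.1. The calculation there does not involve the law of $s$, and the overlap measure on $\mathbb R^2\times\mathbb R^2$ is multiplied by $b$. Thus $\beta=cb$ and $\sigma=c$ are valid.

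Take $g_0=I$, and let $g_1$ be the rotation by $\theta$, where $\theta^2=\frac12\min\{1,1/(bN)\}$. Under both models, $x\sim\mathcal N(0,I_2)$. By (9) with Hessian bound $1/2$, the divergence between the two laws of the sample is at most
$$\tfrac12Nb\,\mathbb E\|x-g_1^{-1}x\|^2\le Nb\theta^2\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $h$ be an admissible encoder, and put $V=(-\partial_2h_1,\partial_1h_1)$. This field is divergence-free, orthogonal to $\nabla h_1$ and $L$-Lipschitz, with $1/L\le\|V\|\le L$. Fix a smooth probability density $k$ supported in the disc of radius $1/(2L^2)$ about the origin. Then $\bar V=\int kV$ has norm at least $1/(2L)$.

For a unit vector $\mathsf e$ and smooth $\psi$, integration by parts gives, under either model,
$$|\mathsf e^\top\bar V|=\Big|\int\big(\mathsf e^\top x-\psi(h_1)\big)V^\top\nabla k\,dx\Big|\le C_L\Big(\mathbb E_\mu\big(\mathsf e^\top x-\psi(h_1)\big)^2\Big)^{1/2}.$$
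Here we used that the density of $x$ is bounded below on the disc. The inequality extends to all $\psi$ by density.

The component matched to $h_1$ is $\mathsf e^\top x$ under $g_0$ and $\mathsf e'^\top x$ under $g_1$, for some unit vectors $\mathsf e,\mathsf e'$. Since $\theta<\pi/4$, we have $|\det(\mathsf e,\mathsf e')|\ge\sin\theta$ for every matching. Hence
$$\|\bar V\|\sin\theta\le|\mathsf e^\top\bar V|+|\mathsf e'^\top\bar V|.$$
The errors under the two models therefore satisfy $\mathrm{Err}_0(h)+\mathrm{Err}_1(h)\ge4c_L\theta^2$ for some $c_L>0$.

The events $\{\mathrm{Err}_0(\hat h)<2c_L\theta^2\}$ and $\{\mathrm{Err}_1(\hat h)<2c_L\theta^2\}$ are thus disjoint. By the total variation bound, one of them has probability at most $3/4$ under its own model. ∎
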